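\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact Learning Curve for Grokking on Modular Addition:\\
Memorisation followed by a First-Order Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse gradient flow with weight decay $\lambda$ on a two-layer network of polynomial width, trained on a random fraction $\alpha$ of the addition table modulo a prime $p$. The activation is smooth (GELU or SiLU, for instance), and the Gaussian initialisation has a small first layer and a large readout. We prove that, as $p\to\infty$, the training and test errors converge to explicit curves governed by a single scalar differential equation. For every $\alpha$ and small weight decay, the network first interpolates its data, and its test error then goes to zero on the timescale $1/\lambda$. This gives an end-to-end proof of \textit{grokking} on this task, without any noise in the dynamics. When data are scarce ($\alpha\to0$), the curve develops a jump: the test error stays at $1$ until time $9/(2\alpha\lambda)$, and then falls discontinuously to $1/5$. In this limit, grokking is a first-order phase transition, and it is sudden even in linear time.
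\end{abstract}

\section{Introduction}
A network trained on part of the table of $a+b \bmod p$ quickly fits the entries it is shown, but predicts the other entries only much later. \citet{power2022grokking} named this behaviour \textit{grokking}, and observed that the delay grows as the training fraction shrinks. Their experiment raises three questions: (i) why does training eventually find a solution that generalises, (ii) when does this happen, and (iii) is the change really abrupt?

\citet{boursier2025} give a general description of the optimisation involved. With small weight decay $\lambda$, gradient flow reaches a manifold of interpolators, and then decreases the norm along it on the timescale $1/\lambda$. Their result does not say whether this drift improves the test error, or how many multiples of $1/\lambda$ it needs. In this paper, we answer all three questions for a two-layer network on modular addition, by computing its learning curve exactly.

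\paragraph{Informal statement of the result.}
We train both layers with the square loss on a random fraction $\alpha$ of the table. The error on a pair $(a,b)$ is the Euclidean distance from the output to the one-hot label, so the zero predictor has error $1$.

\begin{theorem}[Main result, informal]
As $p\to\infty$, the learning curve converges to a deterministic limit. For small weight decay, this limit is described by one explicit function $Z=Z_\alpha$, defined in \eqref{eq:Z}.
\begin{enumerate}
\item \textbf{(Exact curve, given by Theorem~\ref{thm:curve} and Proposition~\ref{prop:slow})} At time $t/\lambda$, the training error is zero and the test error is
\[
\frac{1}{Z'(s)}\int_0^s Z(r)Z(s-r)\,\dd r,\qquad\text{where } Z'(s)=e^{3t}/S
\]
and $S$ is the initialisation scale. This error decays like $2/(3\alpha t)$ for large $t$.
\item \textbf{(First-order transition, given by Theorem~\ref{thm:jump})} As $\alpha\to0$, for any fixed $S$, the test error equals $1$ until time $9/(2\alpha\lambda)$, where it jumps to $1/5$.
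\end{enumerate}
\end{theorem}

\paragraph{Link with the grokking phenomenon.}
As in \citet{boursier2025}, we take grokking to mean a delayed fall of the test error while the training error stays near zero. The formula exposes a mechanism for it. Each neuron runs a power iteration on a random matrix built from the training set. The bulk of the spectrum of this matrix is sampling noise, and amplifying it memorises the data. The far tail comes from Fourier modes, which generalise. These modes grow faster but are exponentially rare, so they remain invisible for a long time and then take over at once.

\section{Related work}
\paragraph{Grokking on modular addition.}
Trained networks solve this task with Fourier features \citep{nanda2023progress,gromov2023grokking}, which also maximise the margin on the full table \citep{morwani2024feature}. \citet{mohamadi2024you} show that permutation-equivariant kernel methods need a constant fraction of the table, while interpolators of small $\ell_\infty$ norm need much less. They do not prove that training finds such interpolators. \citet{he2026mechanism} study how neurons select frequencies, and describe grokking in three stages. \citet{yarotsky2026} treat a related tensor decomposition problem by diagram expansions. A recent preprint \citep{fibers2027} uses cyclic symmetry to reduce the dynamics, and shows that the learned kernel comes to predict the target. To our knowledge, no earlier work rigorously determines the test error curve of a neural network trained on a random part of the table.

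\paragraph{Provable grokking and the lazy-to-rich transition.}
\citet{liu2023omnigrok} attribute grokking to a slow decrease of the norm, and \citet{lyu2024dichotomy} and \citet{kumar2024grokking} to an exit from the lazy regime. \citet{xu2026grok} prove end-to-end grokking for ridge regression. They ask for a similar guarantee based on the lazy-to-rich transition of a neural network, and Corollary~\ref{cor:grok} provides one. Learning curves have been computed for linear models \citep{zunkovic2024,levi2024}.

\paragraph{Grokking as a phase transition.}
\citet{varma2023} describe grokking as a competition between a memorising circuit and a more efficient one that is learned more slowly. Using statistical physics, \citet{rubin2024} argue that it is a first-order transition of the equilibrium distribution of noisy training. We prove a first-order transition in training time, for the noiseless flow.

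\paragraph{Techniques.}
Matrix exponentials solve factorised gradient flows when the measurements commute \citep{gunasekar2017}. Ours do not commute, and the main task is to show that a matrix exponential is nevertheless an accurate approximate solution. We compare it with the true flow by a weak--strong stability estimate, in the spirit of \citet{dafermos1979}. Our spectral computation follows the pairing expansions of \citet{bryc2006}, and the passage to test points uses the trace-norm argument of \citet{srebro2005}.

\section{Setting and preliminaries}
Let $p$ be prime and let $\alpha\in(0,1)$ be fixed. The training set $\Omega\subset\Zp^2$ contains each pair independently with probability $\alpha$, and $\Omega^c$ is the test set. The label of $(a,b)$ is $y(a,b)=e_{a+b}\in\R^p$. On one-hot inputs, a two-layer network and its training loss are
\[
f_\theta(a,b)=\sum_{j=1}^m w_j\,\sigma(u_{ja}+v_{jb}),\qquad
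F(\theta)=\frac1{2\alpha p^2}\sum_{(a,b)\in\Omega}|f_\theta(a,b)-y(a,b)|^2 .
\]
Here $z_j=(u_j,v_j)\in\R^{2p}$ are the first-layer weights, $w_j\in\R^p$ are the readout weights, and $|\cdot|$ is the Euclidean norm. We consider the gradient flow
\begin{equation}\label{eq:flow}
\dot z_j=-\nabla_{z_j}F-\lambda z_j,\qquad \dot w_j=-\nabla_{w_j}F-\chi\lambda w_j .
\end{equation}
The default is $\chi=1$, where all weights are decayed. We also allow $\chi=0$.

\begin{ass}\label{ass:act}
The activation $\sigma$ is $\mathcal C^3$, with $\sigma(0)=0$, $\sigma'(0)>0$ and $\sigma''(0)>0$.
\end{ass}
This covers GELU, SiLU, centred softplus and $x+x^2$. It excludes ReLU.

\begin{ass}\label{ass:init}
The width is $m=\lceil p^\kappa\rceil$ for some fixed $\kappa\ge5$. The initial weights are independent centred Gaussians, with variance $W^2$ in the readout and $S\varepsilon^2$ in the first layer, and
\[
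W=p^{\kappa'},\qquad \varepsilon^2=\frac{\sqrt{\alpha p}}{\sigma''(0)\,mW},\qquad
\lambda=\ell\,\frac{\sigma''(0)\,W}{\sqrt\alpha\,p^{3/2}} .
\]
The numbers $S,\ell>0$ are fixed, and $\kappa'$ is a fixed exponent, large enough in terms of $\kappa$ only.
\end{ass}
Thus $S$ and $\ell$ are the initialisation scale and the weight decay, in units that keep the dynamics of order one. Unbalanced initialisations of this kind are known to favour feature learning \citep{kunin2024}. The imbalance matters for our proof. It makes the readout essentially only shrink, while the first layer moves far from its starting point. It also makes the activation act through its first two derivatives at $0$.

\subsection{The function $Z$}
Write $(g*h)(s)=\int_0^sg(r)h(s-r)\,\dd r$. For $s\ge0$, define
\begin{equation}\label{eq:Z}
M(s)=\sum_{k\ge0}\frac{k!}{(2k)!}(\alpha s^2)^k,\qquad
Z(s)=\sum_{k\ge0}\frac{((1-\alpha)s)^k}{(k+1)!}\,M^{*(k+1)}(s),\qquad
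G(s)=\frac{(Z*Z)(s)}{Z'(s)},
\end{equation}
with $G(0)=1$. By Lemma~\ref{lem:walks}, $Z$ is log-convex, $Z'(0)=0$, $Z''\ge1$, and $0<G(s)<1$ for $s>0$. In particular, $Z'$ is an increasing bijection of $\R_+$.

This function has a spectral meaning. Let $\omega_{ab}=\mathbf 1_{(a,b)\in\Omega}$. For $\xi\in\R^p$, let $Y(\xi)$ be the symmetric $2p\times2p$ matrix with zero diagonal blocks and upper right block
\begin{equation}\label{eq:Y}
\big(\omega_{ab}\,\xi_{a+b}/\sqrt{\alpha p}\big)_{a,b\in\Zp}.
\end{equation}
For standard Gaussian $\xi$, we have $Z(s)=\lim_p\frac1{2p}\E\operatorname{tr}e^{sY(\xi)}$. When $\alpha\to0$, the limiting spectral law is the semicircle, for which $G\equiv1$. When $\alpha=1$, it has density $|x|e^{-x^2}$ \citep{bose2002}, and the eigenvectors are Fourier modes.

\section{Grokking as one-dimensional dynamics}
We first give the learning curve for arbitrary $S$ and $\ell$. Sections~\ref{sec:fast} and~\ref{sec:slow} then describe its two phases as $\ell\to0$. Let $s(t)$ solve
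\begin{equation}\label{eq:ode}
\ell\,\dot s=2e^{-\chi t}(1-\beta),\quad s(0)=0,\qquad\text{where }\ \beta=Se^{-(2+\chi)t}Z'(s),
\end{equation}
and set $\gamma=\beta\,(1-G(s))$. Since $\dot\beta<0$ whenever $\beta=1$, we have $0\le\gamma\le\beta\le1$. Denote by $f_t$ the network at time $t/\lambda$, and by $\cN(t)$ the value at that time of the normalised product norm $\frac{\sigma''(0)}{2\sqrt\alpha p^2}\sum_j|w_j||z_j|^2$.

\begin{theorem}\label{thm:curve}
Let Assumptions~\ref{ass:act} and~\ref{ass:init} hold, and let $0<t_0<T$. As $p\to\infty$, in probability and uniformly in $t\in[t_0,T]$,
\[
\frac1{|\Omega|}\sum_{(a,b)\in\Omega}\big|f_t(a,b)-\beta(t)e_{a+b}\big|^2\to0,\qquad
\frac1{|\Omega^c|}\sum_{(a,b)\in\Omega^c}\big|f_t(a,b)-\gamma(t)e_{a+b}\big|\to0,
\]
and $\cN(t)\to Se^{-(2+\chi)t}Z(s(t))$. In particular, the mean training error converges to $1-\beta(t)$, and the mean test error converges to $1-\gamma(t)$.
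\end{theorem}

\paragraph{Sketch of proof.}
The full argument is in Appendix~\ref{app:curve}. The linear part of $\sigma$ almost instantly removes from the residual every term of the form $\phi_a+\phi'_b$. What remains is a model that is bilinear in $(u_j,v_j)$. If the residual were a multiple of $y$ on $\Omega$, then neuron $j$ would be proportional to $e^{sY(\xi_j)/2}z_j(0)$, where $\xi_j=w_j(0)/W$.

We check that this guess is consistent. The output it produces is a sum over walks in the bipartite graph $\Omega$. All terms are nonnegative, so the sum can be compared with that of the full table, which is invariant under affine maps of $\Zp$. This shows that each wrong label receives an output $O(1/p)$. It also shows that the output on the true label depends on $\Omega$ only through $\omega_{ab}$, up to $O(p^{-1/2})$.

Finally, we show that the true flow stays within a factor $e^{O(\sqrt{\log p})}$ of this defect. The estimate needs sharp bounds on the approximate solution only. \qed

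\subsection{Fast dynamics}\label{sec:fast}
Let $s_0$ be defined by $SZ'(s_0)=1$.
\begin{proposition}\label{prop:fast}
As $\ell\to0$, the function $t\mapsto s(\ell t)$ converges locally uniformly to the solution of $\dot s^{\rm GF}=2(1-SZ'(s^{\rm GF}))$, $s^{\rm GF}(0)=0$. Moreover, $s^{\rm GF}(t)\to s_0$ as $t\to\infty$.
\end{proposition}
Weight decay plays no role in this phase. It ends with training error $0$ and test error $G(s_0)$.

\subsection{Slow dynamics}\label{sec:slow}
In this section $\chi=1$. Let $s^\circ(t)$ be defined by $SZ'(s^\circ(t))=e^{3t}$, and set
\[
\mathcal E^\circ(t)=G(s^\circ(t)),\qquad \cN^\circ(t)=Z(s^\circ(t))/Z'(s^\circ(t)).
\]
\begin{proposition}\label{prop:slow}
As $\ell\to0$, we have $\beta\to1$ and $s\to s^\circ$, uniformly on every interval $[t_0,T]$ with $t_0>0$. The limiting test error and product norm are therefore $\mathcal E^\circ$ and $\cN^\circ$. Moreover, $\mathcal E^\circ(t)\sim 2/(3\alpha t)$ as $t\to\infty$.
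\end{proposition}

\paragraph{Role of initialisation scale.}
The slow curve depends on $S$ only through the shifted time $t-\frac13\log S$. Since $s^\circ(t)\le e^{3t}/S$, a large initialisation keeps the network lazy, with test error close to $1$, until $t\approx\frac13\log S$. Together with Theorem~\ref{thm:curve} and Proposition~\ref{prop:slow}, this gives all three stages of grokking.

\begin{corollary}\label{cor:grok}
For all $\alpha,\eta\in(0,1)$ and $0<t_0<t_1$, there are $S>0$ and $t_2>t_1$ with the following property. For every $T>t_2$ and every small enough $\ell$, with probability tending to one as $p\to\infty$, the training error of $f_t$ is at most $\eta$ on $[t_0,T]$, while its test error is at least $1-\eta$ on $[t_0,t_1]$ and at most $\eta$ on $[t_2,T]$.
\end{corollary}

\paragraph{With scarce data, the transition is sudden.}
A second plateau appears when $\alpha$ is small, and it requires no large initialisation. For $\tau>9/2$, let $x(\tau)$ be the unique solution $x>3$ of $x^2(x^2+3)=3\tau(x^2-1)$.

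\begin{theorem}\label{thm:jump}
For every fixed $S>0$,
\[
\lim_{\alpha\to0}\Big(\mathcal E^\circ\Big(\frac\tau\alpha\Big),\ \cN^\circ\Big(\frac\tau\alpha\Big)\Big)=
\begin{cases}
\big(1,\ \tfrac12\big)&\text{if }0<\tau<9/2,\\[4pt]
\Big(\dfrac2{1+x(\tau)^2},\ \dfrac{x(\tau)}{1+x(\tau)^2}\Big)&\text{if }\tau>9/2 .
\end{cases}
\]
At $\tau=9/2$, the test error jumps from $1$ to $1/5$, and the product norm jumps from $1/2$ to $3/10$.
\end{theorem}

The proof shows that $\alpha\log Z(q/\alpha)$ converges to the free energy
\begin{equation}\label{eq:Phi}
\Phi(q)=\max\Big\{2q,\ \max_{x\ge1}\big[q(x+1/x)-x^2\big]\Big\},
\end{equation}
whose derivative is discontinuous at $q=27/4$. The two terms have a natural interpretation, which the proof does not use. The first is the edge of the semicircle, and represents memorisation. In the second, a proportion $e^{-x^2/\alpha}$ of the Fourier modes have strength $x$, and each creates an outlier at $x+1/x$, as in the transition of \citet{baik2005}. The first modes to overtake the edge are those with $x=3$.

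\paragraph{Comparison with \citet{boursier2025}.}
Those authors fix a general loss and let $\lambda\to0$. We recover their two timescales in a specific model, where we can also solve the slow phase and evaluate the test error along it. They observe that the plateau and the drop both last a time of order $1/\lambda$, so that the drop only looks abrupt on a logarithmic axis. Our curve agrees with this at fixed $\alpha$. However, the ratio of the two durations depends on the problem. By Theorem~\ref{thm:jump}, it tends to zero with the data fraction, for the first four fifths of the drop.

\section{Examples}
\paragraph{Accuracy and hidden progress.}
Suppose that each output coordinate is rounded to $0$ or $1$. By Theorem~\ref{thm:curve}, the test accuracy tends to $0$ when $\gamma(t)<1/2$, and to $1$ when $\gamma(t)>1/2$. In the limit of Theorem~\ref{thm:jump}, it thus jumps from $0$ to $1$. Progress on the plateau is small but not zero, since $1-G(s)\sim\alpha^3s^4/120$ as $s\to0$. Because we let $p\to\infty$ first, the \emph{largest} coordinate is already the correct one on most test pairs. What is delayed in our limit is therefore the error and the margin, and not the arg-max accuracy. This is an exact instance of the hidden progress of \citet{barak2022}.

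\paragraph{Long training at fixed weight decay.}
For $\chi=1$ and fixed $\ell$, equation \eqref{eq:ode} gives $s\le2/\ell$, so $\beta(t)\to0$ as $t\to\infty$. The readout eventually becomes too small and the network forgets its data. A forgetting phase has also been reported in experiments \citep{pracher2026}. It disappears when the readout is not decayed.
\begin{proposition}\label{prop:chi}
If $\chi=0$, then $\beta(t)\to1$ and $\gamma(t)\to1$ as $t\to\infty$, for all $\alpha$, $S$ and $\ell$.
\end{proposition}

\section{Conclusion}
We have computed the learning curve of a two-layer network on modular addition. It shows that the slow phase driven by weight decay does lead to generalisation. It also separates two sources of delay. A large initialisation contributes $\log(S)/(3\lambda)$, and scarce data contribute $9/(2\alpha\lambda)$. The second delay ends in a discontinuous transition.

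The analysis has limits. It needs a smooth activation and a large readout, so ReLU networks and balanced initialisations remain open. It covers bounded multiples of $1/\lambda$, and on the test set it controls the mean error rather than the mean squared error. Finally, we take $p\to\infty$, then $\ell\to0$, then $\alpha\to0$, and we do not show that these limits commute. Letting $\alpha$ decrease quickly with $p$ is a natural next step towards locating the critical size of the training set.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.44264(2027)]{fibers2027} Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. Preprint, arXiv:2612.44264, 2027.
\bibitem[Baik et~al.(2005)]{baik2005} J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
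\bibitem[Barak et~al.(2022)]{barak2022} B.~Barak, B.~Edelman, S.~Goel, S.~Kakade, E.~Malach, and C.~Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. \emph{NeurIPS}, 2022.
\bibitem[Bose and Mitra(2002)]{bose2002} A.~Bose and J.~Mitra. Limiting spectral distribution of a special circulant. \emph{Statist. Probab. Lett.}, 60, 2002.
\bibitem[Boursier et~al.(2025)]{boursier2025} E.~Boursier, S.~Pesme, and R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. \emph{NeurIPS}, 2025.
\bibitem[Bryc et~al.(2006)]{bryc2006} W.~Bryc, A.~Dembo, and T.~Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.}, 34, 2006.
\bibitem[Dafermos(1979)]{dafermos1979} C.~Dafermos. The second law of thermodynamics and stability. \emph{Arch. Rational Mech. Anal.}, 70, 1979.
\bibitem[Gromov(2023)]{gromov2023grokking} A.~Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
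\bibitem[Gunasekar et~al.(2017)]{gunasekar2017} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro. Implicit regularization in matrix factorization. \emph{NeurIPS}, 2017.
\bibitem[He et~al.(2026)]{he2026mechanism} J.~He, L.~Wang, S.~Chen, and Z.~Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026.
\bibitem[Kumar et~al.(2024)]{kumar2024grokking} T.~Kumar, B.~Bordelon, S.~Gershman, and C.~Pehlevan. Grokking as the transition from lazy to rich training dynamics. \emph{ICLR}, 2024.
\bibitem[Kunin et~al.(2024)]{kunin2024} D.~Kunin et~al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. \emph{NeurIPS}, 2024.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Levi et~al.(2024)]{levi2024} N.~Levi, A.~Beck, and Y.~Bar-Sinai. Grokking in linear estimators: a solvable model that groks without understanding. \emph{ICLR}, 2024.
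\bibitem[Liu et~al.(2023)]{liu2023omnigrok} Z.~Liu, E.~Michaud, and M.~Tegmark. Omnigrok: grokking beyond algorithmic data. \emph{ICLR}, 2023.
\bibitem[Lyu et~al.(2024)]{lyu2024dichotomy} K.~Lyu, J.~Jin, Z.~Li, S.~Du, J.~Lee, and W.~Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem[Mohamadi et~al.(2024)]{mohamadi2024you} M.~A. Mohamadi, Z.~Li, L.~Wu, and D.~Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. \emph{ICML}, 2024.
\bibitem[Morwani et~al.(2024)]{morwani2024feature} D.~Morwani, B.~Edelman, C.-A. Oncescu, R.~Zhao, and S.~Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. \emph{ICLR}, 2024.
\bibitem[Nanda et~al.(2023)]{nanda2023progress} N.~Nanda, L.~Chan, T.~Lieberum, J.~Smith, and J.~Steinhardt. Progress measures for grokking via mechanistic interpretability. \emph{ICLR}, 2023.
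\bibitem[Power et~al.(2022)]{power2022grokking} A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin, and V.~Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
\bibitem[Pracher et~al.(2026)]{pracher2026} L.~Pracher, P.~de~Jong, O.~Lieshaus, A.~Jeffares, and S.~Rulands. A spectral theory of grokking: weight decay induces feature learning. arXiv:2609.26679, 2026.
\bibitem[Rubin et~al.(2024)]{rubin2024} N.~Rubin, I.~Seroussi, and Z.~Ringel. Grokking as a first order phase transition in two layer networks. \emph{ICLR}, 2024.
\bibitem[Srebro and Shraibman(2005)]{srebro2005} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Varma et~al.(2023)]{varma2023} V.~Varma, R.~Shah, Z.~Kenton, J.~Kram\'ar, and R.~Kumar. Explaining grokking through circuit efficiency. arXiv:2309.02390, 2023.
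\bibitem[Xu et~al.(2026)]{xu2026grok} M.~Xu, G.~Vardi, and I.~Safran. To grok grokking: provable grokking in ridge regression. \emph{ICML}, 2026.
\bibitem[Yarotsky et~al.(2026)]{yarotsky2026} D.~Yarotsky, E.~Golikov, and Y.~Gusev. Gradient flow through diagram expansions: learning regimes and explicit solutions. arXiv:2602.04548, 2026.
\bibitem[\v{Z}unkovi\v{c} and Ilievski(2024)]{zunkovic2024} B.~\v{Z}unkovi\v{c} and E.~Ilievski. Grokking phase transitions in learning local rules with gradient descent. \emph{JMLR}, 25, 2024.
\end{thebibliography}

\appendix
\section{Main proofs}
\subsection{Notation and two lemmas}
Set $n=\alpha p^2$, $N=\sqrt{\alpha p}$, $\bar s=2T/\ell$ and $\delta=p^{-0.45}$. Constants $C$ may depend on all the fixed parameters, but not on $p$.

A \emph{table} is a map $g:\Zp^2\to\R^p$. We put $\|g\|^2=\frac1n\sum_{a,b}|g(a,b)|^2$, and write $\|g\|_\Omega$ and $\ip\cdot\cdot_\Omega$ when the sum is restricted to $\Omega$. A table is \emph{additive} if $g(a,b)=\phi_a+\phi'_b$. On tables restricted to $\Omega$, let $\Pi$ be the orthogonal projection onto additive tables, and let $\Pi^\perp=I-\Pi$.

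For $z=(z_j)_{j\le m}$ with $z_j=(u_j,v_j)$, we put $\|z\|^2=\frac1{mp}\sum_j|z_j|^2$. Adjoints refer to this inner product and to $\ip\cdot\cdot_\Omega$. Write the initial weights as $W\xi_j$ and $\varepsilon\sqrt S\zeta_j$, with $\xi_j,\zeta_j$ standard Gaussian, and define
\[
\Lambda z(a,b)=\frac Nm\sum_j\xi_j(u_{ja}+v_{jb}),\qquad Q(z)(a,b)=\frac Nm\sum_j\xi_j\,u_{ja}v_{jb}.
\]
The $u_{ja}$ coordinate of $DQ(z)^*g$ is $\frac1N\sum_b\omega_{ab}\ip{g(a,b)}{\xi_j}v_{jb}$, and similarly for $v_{jb}$. This gives two symmetric block-diagonal operators,
\[
\bY z=DQ(z)^*y=(Y(\xi_j)z_j)_j,\qquad \bY^\perp z=DQ(z)^*\Pi^\perp y .
\]
Let $X(s)=e^{s\bY/2}\zeta$. Let $\sR$ be the orthogonal projection onto $\{z:\sum_j\xi_jz_j^\top=0\}$, so that $\Lambda\sR=0$.

We index the rows of $Y$ by left vertices $a$ and right vertices $b'$. The table $\Gamma_s=\E[Q(X(s))\mid\Omega]$ is then $\Gamma_s(a,b)=N\,\E_\xi[\xi\,(e^{sY(\xi)})_{ab'}]$. Let $B_p(s)$ and $A_p(s)$ be the expectations of the coordinate $\Gamma_s(0,0)_0$ given $\omega_{00}=1$ and $\omega_{00}=0$, respectively. Finally, let $\Gamma^\circ_s$ equal $B_p(s)y$ on $\Omega$ and $A_p(s)y$ on $\Omega^c$. The next two lemmas are proved in Appendix~\ref{app:aux}.

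\begin{lemma}\label{lem:walks}
(i) For every $\Omega$ and $s\in[0,\bar s]$, $\|\E_\xi[\xi\xi^\top\otimes e^{sY(\xi)}]\|_{\rm op}\le C$.

(ii) $\E\sup_{s\le\bar s}\|\Gamma_s-\Gamma_s^\circ\|\le Cp^{-1/2}$.

(iii) $B_p$ and $A_p$ are odd power series with nonnegative coefficients. Together with their derivatives, they converge locally uniformly to $Z'$ and $Z'-Z*Z$. The function $Z$ is log-convex, $Z''\ge1$, and $Z'-Z*Z=\alpha^3s^5/120+O(s^7)$.
\end{lemma}

\begin{lemma}\label{lem:event}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] $|\Omega|=(1+o(1))n$ and $\|\Pi y\|_\Omega\le Cp^{-1/2}$. Every additive table satisfies $\|g\|\le C\|g\|_\Omega$.
\item[(b)] $|\xi_j|=(1+o(1))\sqrt p$ uniformly in $j$, and $\Xi:=\frac1m\sum_j\xi_j\xi_j^\top\succeq I/2$.
\item[(c)] $\|\bY\|_{\rm op}+\|\bY^\perp\|_{\rm op}\le C\sqrt{\log p}$.
\item[(d)] Uniformly in $s\in[0,\bar s]$, writing $X=X(s)$, we have $\|X\|^2=2Z(s)+o(1)$ and
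\[
\|(I-\sR)X\|+\|(I-\sR)\bY X\|\le p^{-7/4},\qquad \|Q(\sR X)-\Gamma_s^\circ\|\le\delta,\qquad \|DQ(\sR X)\|_{\rm op}\le C,
\]
where the last two norms are taken on the whole table.
\item[(e)] Let $\|g\|_\star$ be the expected nuclear norm of the matrix $(\ip{\xi'}{g(a,b)})_{a,b}$, for an independent standard Gaussian $\xi'$. Every table satisfies
$\big|\sum_{a,b}(\omega_{ab}-\alpha)|g(a,b)|\big|\le p^{2/3}\|g\|_\star$.
\end{enumerate}
\end{lemma}
Part (b) and the triangle inequality give the crude bounds
\begin{equation}\label{eq:crude}
\|Q(z)\|\le Cp\|z\|^2,\qquad \|DQ(z)\|_{\rm op}\le Cp\|z\|,\qquad \|Q(z)\|_\star\le Cp^2\|z\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:curve}}\label{app:curve}
We work on the event of Lemma~\ref{lem:event}, so the argument is deterministic. The letter $P$ denotes a quantity $Cp^d$, where $d$ depends only on $\kappa$ and may change from line to line. Since $\varepsilon^2\le C/W$, we can take $\kappa'$ so large that each of the finitely many terms $P\varepsilon$ below is at most $1/p$ for large $p$.

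From now on, $z_j$ and $w_j$ denote the weights at time $t/\lambda$, divided by $\varepsilon$ and $W$ respectively. Put $\psi(x)=\sigma(\varepsilon x)/(\sigma''(0)\varepsilon^2)$, so that $f(a,b)=\frac Nm\sum_jw_j\psi(u_{ja}+v_{jb})$. Let $r=y-f$ on $\Omega$, and let $J$ be the differential of $f$ in $z$. Then \eqref{eq:flow} becomes
\begin{equation}\label{eq:rescaled}
\dot z=-z+\frac1\ell J^*r,\qquad
\dot w_j=-\chi w_j+\frac{\varepsilon^2}{\ell NW^2}\sum_{(a,b)\in\Omega}r(a,b)\,\psi(u_{ja}+v_{jb}).
\end{equation}

\paragraph{1) The approximate solution.}
Let $\rho=e^{-\chi t}$, and let $(s_p,\beta_p)$ solve \eqref{eq:ode} with $B_p$ in place of $Z'$. Then $0\le\beta_p\le1$ and $0\le s_p\le\bar s$ on $[0,T]$. By Lemma~\ref{lem:walks}(iii) and Gr\"onwall's inequality, $s_p\to s$ uniformly and $|\dot\beta_p|\le C$. Define
\[
\bar z=\sqrt S\,e^{-t}\,\sR X(s_p),\qquad f^\circ=S\rho e^{-2t}\,\Gamma^\circ_{s_p},\qquad \Delta=z-\bar z .
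\]
The table $f^\circ$ equals $\beta_py$ on $\Omega$ and $(\gamma+o(1))y$ on $\Omega^c$. We have $X'=\bY X/2$ and $(\bY-\bY^\perp)\bar z=DQ(\bar z)^*\Pi y$. Parts (a), (c) and (d) therefore give $\|\Delta(0)\|\le\delta$, $\|\bar z\|\le C$, $\|DQ(\bar z)\|_{\rm op}\le C$, and
\begin{equation}\label{eq:approx}
\|\rho Q(\bar z)-f^\circ\|\le C\delta,\qquad
\dot{\bar z}=-\bar z+\frac\rho\ell(1-\beta_p)\bY^\perp\bar z+O(\delta).
\end{equation}
In Steps 2--4, we stop time at $T$ or when $\|\Delta\|$ reaches $1$. Until then, $\|z\|\le C$ and $\max_j|z_j|\le P$.

\paragraph{2) Expansion of the network.}
Let $L=\sigma'(0)/(\sigma''(0)\varepsilon)$. For $|x|\le P$, we have $\psi(x)=Lx+x^2/2+O(P\varepsilon)$ and $\psi'(x)=L+x+O(P\varepsilon)$. In particular $|\psi|\le P/\varepsilon$, so \eqref{eq:rescaled} gives $|\dot w_j+\chi w_j|\le PW^{-2}(1+\max_i|w_i|)$. Since $W^{-1}\le P\varepsilon^2$, Gr\"onwall's inequality gives $|w_j-\rho\xi_j|\le P\varepsilon^4$. In the expansion of $\psi(u_a+v_b)$ to second order, the only term that is not additive is $u_av_b$. Hence there is an additive table $g_t$ such that, on the whole table,
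\begin{equation}\label{eq:expand}
f=\rho Q(z)+g_t+O(P\varepsilon)=\rho L\Lambda z+O(P),\qquad \dot f=J\dot z-\chi f+O(P\varepsilon^3).
\end{equation}
Likewise, $J=\rho L\Lambda+O(P)$ and $\Pi^\perp J=\rho\,\Pi^\perp DQ(z)+O(P\varepsilon)$. Consequently,
\begin{equation}\label{eq:zdot}
\dot z=-z+\frac\rho\ell DQ(z)^*\Pi^\perp\big(y-\rho Q(z)\big)+\frac1\ell J^*\Pi r+O(P\varepsilon).
\end{equation}

\paragraph{3) The additive residual is negligible.}
Let $g(a,b)=\phi_a+\phi'_b$ with $\sum_b\phi'_b=0$. Define $z'$ by $u'_{ja}=\ip{\phi_a}{\Xi^{-1}\xi_j}/N$ and $v'_{jb}=\ip{\phi'_b}{\Xi^{-1}\xi_j}/N$. Then $\Lambda z'=g$, and $\|z'\|\le P\|g\|_\Omega$ by (a) and (b). Pairing $\Lambda^*g$ with $z'$ gives $\|\Lambda^*g\|\ge\|g\|_\Omega/P$. It follows that $\|J^*\Pi r\|\ge\|\Pi r\|_\Omega/(P\varepsilon)$.

By \eqref{eq:zdot}, $\dot z=\ell^{-1}J^*\Pi r+O(P)$. Also,
\begin{equation}\label{eq:sign}
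\ip{\Pi r}f_\Omega=\ip{\Pi r}y_\Omega-\|\Pi r\|_\Omega^2\le C\|\Pi r\|_\Omega .
\end{equation}
Using the formula for $\dot f$, we obtain
\[
\frac12\frac{\dd}{\dd t}\|\Pi r\|_\Omega^2\le-\frac1\ell\|J^*\Pi r\|^2+P\|J^*\Pi r\|+C\|\Pi r\|_\Omega\le-\frac{\|\Pi r\|_\Omega^2}{P\varepsilon^2}+P .
\]
Since $\|r(0)\|_\Omega\le P/\varepsilon$, this gives $\|\Pi r\|_\Omega\le(P/\varepsilon)e^{-t/(P\varepsilon^2)}+P\varepsilon$. Therefore
\begin{equation}\label{eq:add}
\int\|\Pi r\|_\Omega\,\dd t\le P\varepsilon,\qquad\text{and}\qquad \|\Pi r\|_\Omega\le P\varepsilon\ \text{ for }t\ge t_0/2 .
\end{equation}
Because $\Lambda\bar z=0$, we have $J\Delta=\rho L\Lambda z+O(P)=f+O(P)$. By \eqref{eq:sign}, it follows that
\begin{equation}\label{eq:add2}
\ip{J^*\Pi r}\Delta\le P\|\Pi r\|_\Omega .
\end{equation}

\paragraph{4) Stability.}
Let $R=\Pi^\perp(Q(z)-Q(\bar z))$ and $h=\Pi^\perp(\beta_py-\rho Q(\bar z))$. Then $\|h\|_\Omega\le C\delta$ and
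\begin{equation}\label{eq:res}
\Pi^\perp\big(y-\rho Q(z)\big)=(1-\beta_p)\Pi^\perp y+h-\rho R .
\end{equation}
Subtract \eqref{eq:approx} from \eqref{eq:zdot}, pair with $\Delta$, and use \eqref{eq:add2}:
\[
\frac12\frac{\dd}{\dd t}\|\Delta\|^2\le\frac\rho\ell(1-\beta_p)\ip{\bY^\perp\Delta}\Delta+\frac\rho\ell\ip{h-\rho R}{DQ(z)\Delta}_\Omega+C\delta\|\Delta\|+P\|\Pi r\|_\Omega .
\]
We have no good bound on $DQ(z)$. However, $Q$ is quadratic, so
\[
DQ(z)\Delta=2\big(Q(z)-Q(\bar z)\big)-DQ(\bar z)\Delta .
\]
Since $h-\rho R$ lies in the range of $\Pi^\perp$, Young's inequality gives
\[
\ip{h-\rho R}{DQ(z)\Delta}_\Omega=\ip{h-\rho R}{2R-DQ(\bar z)\Delta}_\Omega\le-\rho\|R\|_\Omega^2+C(\|\Delta\|^2+\delta^2).
\]
With (c), we arrive at
\[
\frac{\dd}{\dd t}\|\Delta\|^2+\frac1C\|R\|_\Omega^2\le C\sqrt{\log p}\,\|\Delta\|^2+C\delta^2+P\|\Pi r\|_\Omega .
\]
By Gr\"onwall's inequality and \eqref{eq:add}, for large $p$,
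\begin{equation}\label{eq:stab}
\sup_t\|\Delta\|^2+\int\|R\|_\Omega^2\,\dd t\le e^{C\sqrt{\log p}}\delta^2\le p^{-0.85}.
\end{equation}
In particular $\|\Delta\|$ never reaches $1$, and all these estimates hold on $[0,T]$.

\paragraph{5) Training outputs.}
Let $e=r-(1-\beta_p)y=f^\circ-f$ on $\Omega$, and consider $t\in[t_0/2,T]$. By (a), \eqref{eq:expand}, \eqref{eq:add} and \eqref{eq:res}, $\|e+\rho R\|_\Omega=o(1)$ uniformly. Hence $\int_{t_0/2}^T\|e\|_\Omega^2\,\dd t\to0$.

We now make this uniform in time. We have $\ip Ry_\Omega=\frac12\ip{\bY^\perp(z+\bar z)}\Delta=o(1)$. Thus $\ip ey_\Omega=o(1)$, and $\|e\|_\Omega^2=\|r\|_\Omega^2-(1-\beta_p)^2+o(1)$. By \eqref{eq:rescaled} and \eqref{eq:expand},
\[
\frac12\frac{\dd}{\dd t}\|r\|_\Omega^2=-\frac1\ell\|J^*r\|^2+\ip{J^*r}z+\chi\ip r{y-r}_\Omega+O(P\varepsilon^2)\le C .
\]
It follows that $\|e(t)\|_\Omega^2\le\|e(t')\|_\Omega^2+C(t-t')+o(1)$ for $t_0/2\le t'\le t$. Average over $t'\in[t-\eta,t]$, let $p\to\infty$, and then let $\eta\to0$. This gives $\sup_{[t_0,T]}\|e\|_\Omega\to0$, which is the first claim.

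\paragraph{6) Test outputs and norm.}
Let $t\in[t_0,T]$ and $E=\rho Q(\Delta)+g_t$. Since $Q(z)=Q(\bar z)+DQ(\bar z)\Delta+Q(\Delta)$, equations \eqref{eq:approx}, \eqref{eq:expand} and \eqref{eq:stab} give $\|f-f^\circ-E\|=o(1)$ on the whole table. By Step 5, $\|E\|_\Omega=o(1)$.

By \eqref{eq:crude} and \eqref{eq:stab}, $\|Q(\Delta)\|\le Cp^{0.15}$ and $\|Q(\Delta)\|_\star\le Cp^{1.15}$. Part (a) then gives $\|g_t\|\le C\|g_t\|_\Omega\le Cp^{0.15}$. The matrix $(\ip{\xi'}{g_t(a,b)})$ has rank at most two, so $\|g_t\|_\star\le\sqrt{2n}\,\|g_t\|\le Cp^{1.15}$. By (e),
\[
\frac\alpha n\sum_{a,b}|E(a,b)|\le\frac1n\sum_{(a,b)\in\Omega}|E(a,b)|+Cp^{2/3+1.15-2}=o(1).
\]
This proves the second claim. Finally, (b) gives $\cN(t)=(1+o(1))\rho\|z\|^2/2$, and (d) with \eqref{eq:stab} gives $\|z\|^2=2Se^{-2t}Z(s)+o(1)$. \qed

\subsection{Proofs of Propositions~\ref{prop:fast}, \ref{prop:slow} and~\ref{prop:chi}}
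We first record two estimates. From $4^k/(2k+1)\le\binom{2k}k\le4^k$,
\begin{equation}\label{eq:M}
e^{\alpha s^2/4}\le M(s)\le(1+\alpha s^2/2)\,e^{\alpha s^2/4}.
\end{equation}
Next, let $\varphi=\log Z$ and $H_s(r)=\varphi(s)-\varphi(s-r)-\varphi(r)$. The function $H_s$ is concave and vanishes at $0$. Hence
\begin{equation}\label{eq:G}
G(s)=\frac2{\varphi'(s)}\int_0^{s/2}e^{-H_s(r)}\,\dd r,\qquad H_s(r)\ge\frac{2r}sH_s(s/2)\quad\text{for }0\le r\le s/2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
The function $t\mapsto s(\ell t)$ solves $\dot s=2e^{-\chi\ell t}(1-Se^{-(2+\chi)\ell t}Z'(s))$. The first claim is continuous dependence on $\ell$. The second holds because $Z'$ is increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $K=2Se^{-4T}/\ell$. On $[0,T]$,
\[
\frac{\dd}{\dd t}(1-\beta)=3\beta-\frac{2Se^{-4t}}\ell Z''(s)(1-\beta)\le3-K(1-\beta),
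\]
so $0\le1-\beta\le e^{-Kt}+3/K$. Since $Z''\ge1$, we also have $|s-s^\circ|\le(1-\beta)e^{3t}/S$. This proves the convergence.

By \eqref{eq:M}, $M(r)\le e^{\alpha r^2/4+r}$, so $M^{*(k+1)}(s)\le e^{\alpha s^2/4+s}s^k/k!$. Together with $Z\ge M$, this gives $\alpha s^2/4\le\varphi(s)\le\alpha s^2/4+3s$. As $s\to\infty$, convexity yields $\varphi'(s)\sim\alpha s/2$, and $H_s(s/2)\sim\alpha s^2/8$. Substitute $r=r'/\varphi'(s)$ in \eqref{eq:G}. The integrand tends to $e^{-r'}$ and is eventually at most $e^{-r'/3}$. Hence $G(s)\sim2/\varphi'(s)^2\sim8/(\alpha s)^2$. Finally, $3t=\log(SZ'(s^\circ))\sim\alpha(s^\circ)^2/4$, which gives $\mathcal E^\circ(t)\sim2/(3\alpha t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
The function $s$ is nondecreasing. If it were bounded, we would have $\beta\to0$ and $\dot s\to2/\ell$, a contradiction. So $s\to\infty$ and $G(s)\to0$. By log-convexity, $Z''(s)/Z'(s)\ge\varphi'(s)\to\infty$. Since $\frac{\dd}{\dd t}\log\beta=-2+\frac2\ell\frac{Z''}{Z'}(1-\beta)$, it follows that $\beta\to1$.
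\end{proof}

\subsection{Proof of Theorem~\ref{thm:jump}}
\paragraph{1) The function $\Phi$.}
We have $q(x+1/x)-x^2>2q$ exactly when $q>x^3/(x-1)^2$. The minimum of the right side over $x>1$ is $27/4$, attained at $x=3$. Thus $\Phi(q)=2q$ for $q\le27/4$. For $q>27/4$, the unique maximiser in \eqref{eq:Phi} is the root $x>3$ of $q=2x^3/(x^2-1)$, and
\begin{equation}\label{eq:Phival}
\Phi(q)=x^2+\frac{2q}x=\frac{x^2(x^2+3)}{x^2-1},\qquad\Phi'(q)=x+\frac1x .
\end{equation}

\paragraph{2) Convergence of the free energy.}
Fix $q>0$ and let $s=q/\alpha$. We show that $\alpha\varphi(s)\to\Phi(q)$. Recall that $M^{*(k+1)}(s)$ is the integral of $\prod_{i=0}^kM(r_i)$ over $r_1,\dots,r_k\ge0$, where $r_0=s-r_1-\dots-r_k\ge0$.

For the lower bound, fix $b\in[0,q)$ and keep only the region $r_0\ge b/\alpha$. As $M\ge1$ is increasing,
\[
Z(s)\ge M(b/\alpha)\sum_{k\ge0}\frac{\big((1-\alpha)s(s-b/\alpha)\big)^k}{k!\,(k+1)!}.
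\]
Since $\log\sum_k\frac{v^k}{k!(k+1)!}\sim2\sqrt v$ as $v\to\infty$, we get $\liminf\alpha\varphi(s)\ge b^2/4+2\sqrt{q(q-b)}$. Take $b=0$ if $q\le27/4$. Otherwise take $b=2x$, for which $q-b=q/x^2$. In both cases the bound equals $\Phi(q)$.

For the upper bound, we may assume that $r_0$ is the largest part, at the cost of a factor $k+1$. Split the integral according to $r_0\in[l-1,l]$, for integers $1\le l\le\lceil s\rceil$. Set $x_l=\max(1,\alpha l/2)$ and $I_l=\int_0^lM(r)e^{-x_lr}\,\dd r$. On the $l$-th piece, $r_1+\dots+r_k\le s-l+1$ and every $r_i\le l$. This piece therefore contributes at most $M(l)e^{x_l(s-l+1)}I_l^k$. Summing over $k$,
\[
Z(s)\le\sum_{l}M(l)\exp\big(x_l(s-l+1)+sI_l\big).
\]
For $r\le l$, we have $\alpha r^2/4\le x_lr/2$. Thus \eqref{eq:M} gives $(M(r)-1)e^{-x_lr}\le\min\{M(r)-1,(1+r^2)e^{-r/2}\}$. Since $M(r)\to1$ as $\alpha\to0$, dominated convergence gives $I_l\le1/x_l+o(1)$, uniformly in $l$. With $b=\alpha l$, the logarithm of the $l$-th term, multiplied by $\alpha$, is at most
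\[
b^2/4+x_l(q-b)+q/x_l+o(1).
\]
If $b\le2$, this is at most $2q+o(1)$. If $b>2$, it equals $q(x_l+1/x_l)-x_l^2+o(1)$. There are $O(1/\alpha)$ terms, so $\limsup\alpha\varphi(s)\le\Phi(q)$.

\paragraph{3) The error and the norm.}
The functions $q\mapsto\alpha\varphi(q/\alpha)$ are convex. Hence $\varphi'(s)\to\Phi'(q)$ whenever $\alpha s\to q\in(0,\infty)\setminus\{27/4\}$, and then also $\alpha\log Z'(s)\to\Phi(q)$. By monotonicity, $s=s^\circ(\tau/\alpha)$ satisfies $\alpha s\to q:=\Phi^{-1}(3\tau)$. As $\Phi(27/4)=27/2$, the critical time is $\tau=9/2$. Put $x=1$ if $\tau<9/2$, and $x=x(\tau)$ if $\tau>9/2$. By \eqref{eq:Phival}, $\varphi'(s)\to x+1/x$ in both cases. This gives the limit of $\cN^\circ=1/\varphi'(s)$.

For fixed $r$, \eqref{eq:Z} gives $Z(r)\to Z_0(r)=\sum_k\frac{r^{2k}}{k!(k+1)!}$. So $e^{-H_s(r)}\to Z_0(r)e^{-(x+1/x)r}$. By the generating function of the Catalan numbers, this limit has integral $1/x$ over $\R_+$, for every $x\ge1$.

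If $\tau<9/2$, Fatou's lemma in \eqref{eq:G} gives $\liminf G(s)\ge1$. Since $G\le1$, the limit is $1$. If $\tau>9/2$, the convex function $\Phi$ is not linear on $[0,q]$, so $\Phi(q)>2\Phi(q/2)$. By \eqref{eq:G}, $H_s(r)\ge cr$ for some $c>0$ and all small $\alpha$. Dominated convergence now gives $G(s)\to\frac{2}{x(x+1/x)}=\frac2{1+x^2}$. \qed

\section{Auxiliary proofs}\label{app:aux}
\subsection{Proof of Lemma~\ref{lem:walks}}
Give the edge $ab'$ of the complete bipartite graph the label $a+b$. An entry of $Y^k$ is a sum over walks of length $k$ whose edges lie in $\Omega$. Every monomial in $\xi$ has nonnegative expectation. Hence all the expectations below are nonnegative, and they can only increase if $Y$ is replaced by the matrix $\bar Y$ obtained by setting all $\omega_{ab}=1$ in \eqref{eq:Y}. Each row of $\bar Y$ sums to $\bar\xi/\sqrt\alpha$, where $\bar\xi=p^{-1/2}\sum_c\xi_c$ is standard Gaussian.

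\paragraph{Part (i).}
The matrix is symmetric with nonnegative entries, so its norm is at most its largest row sum. Every row sum is at most $\E[\xi_c\sqrt p\,\bar\xi\,e^{s\bar\xi/\sqrt\alpha}]=\E[\bar\xi^2e^{s\bar\xi/\sqrt\alpha}]\le C$.

\paragraph{Part (ii).}
Let $\Gamma^k_{abc}=N\E_\xi[\xi_c(Y^k)_{ab'}]$, and define $\bar\Gamma^k$ in the same way from $\bar Y$. Both vanish for even $k$. For odd $k$, the row sums give $\sum_{b,c}\bar\Gamma^k_{abc}=p\mu_k$, where $\mu_k=\alpha^{(1-k)/2}k!!$.

The array $\bar\Gamma^k$ is invariant under the maps $(a,b,c)\mapsto(da+i,\,db+i',\,dc+i+i')$ with $d\ne0$. As $p$ is prime, these maps have only two orbits, namely $c=a+b$ and $c\ne a+b$. Therefore
\begin{equation}\label{eq:orbit}
\bar\Gamma^k_{000}\le\mu_k,\qquad 0\le\Gamma^k_{abc}\le\frac{\mu_k}{p-1}\quad\text{for }c\ne a+b .
\end{equation}

For an edge $e$, let $I_e$ be the contribution to $\bar\Gamma^k_{000}$ of the walks that use $e$. Changing $\omega_e$ changes $\Gamma^k_{000}$ by at most $I_e$. A walk uses at most $k$ edges, so $\sum_eI_e\le k\mu_k$. Moreover $I_{de}=I_e$ for $d\ne0$, so $I_e\le k\mu_k/(p-1)$ for $e\ne(0,0)$. The Efron--Stein inequality gives
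\[
\operatorname{Var}(\Gamma^k_{000}\mid\omega_{00})\le\sum_{e\ne(0,0)}I_e^2\le\frac{k^2\mu_k^2}{p-1}.
\]
By translation invariance, every pair $(a,b)$ has the same conditional means and variances. With \eqref{eq:orbit}, the coefficient of $s^k/k!$ in $\Gamma_s-\Gamma_s^\circ$ has expected norm at most $Ck\mu_kp^{-1/2}$. Since $\sum_kk\mu_k\bar s^k/k!<\infty$, the claim follows.

\paragraph{Part (iii).}
By \eqref{eq:orbit}, it suffices to identify the limit of each coefficient. Consider $\Gamma^{2k-1}_{000}$, and close each walk with the edge $00'$. A closed walk is described by its labels $c_1,\dots,c_{2k}$, subject to $c_{2k}=0$ and $\sum_i(-1)^ic_i=0$. It carries the factor $(\alpha p)^{1-k}$. By Wick's formula, we sum over the pairings $\pi$ of $\{1,\dots,2k\}$ and over the labellings that are constant on each chord of $\pi$. There are $k-1$ free labels.

If some chord joins two positions of equal parity, then at least two chords do. The closure condition is then a nontrivial linear equation in the free labels, and $\pi$ contributes $O(1/p)$. Let $\mathcal P_k$ be the set of the $k!$ other pairings, for which closure is automatic.

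Let $\pi\in\mathcal P_k$. The two steps of a chord $i<j$ use the same edge exactly when $\sum_{i<l<j}(-1)^lc_l=0$. This always holds if no other chord crosses it. Otherwise it is crossed by at least two chords, because $j-i-1$ is even, and the equation is nontrivial in the free labels. So, outside a proportion $O(1/p)$ of the labellings, the closed walk has $k+\mathrm{cr}(\pi)$ distinct edges, where $\mathrm{cr}(\pi)$ is the number of crossed chords. Given $\omega_{00}=1$, they all lie in $\Omega$ with probability $\alpha^{k+\mathrm{cr}(\pi)-1}$. Hence
\[
\E[\Gamma^{2k-1}_{000}\mid\omega_{00}=1]\longrightarrow m_{2k}:=\sum_{\pi\in\mathcal P_k}\alpha^{\mathrm{cr}(\pi)}.
\]
Given $\omega_{00}=0$, we lose exactly the pairings whose chord through $2k$ is uncrossed. Their total weight is $\sum_{i+j=k-1}m_{2i}m_{2j}$, where $m_0=1$. Set $m_k=0$ for odd $k$, and $\tilde Z(s)=\sum_km_ks^k/k!$. We have shown that $B_p\to\tilde Z'$ and $A_p\to\tilde Z'-\tilde Z*\tilde Z$.

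To see that $\tilde Z=Z$, let $\bar\alpha=1-\alpha$ and write the weight $1$ of an uncrossed chord as $\alpha+\bar\alpha$. Then $m_k$ counts pairings in which some uncrossed chords are marked, with weight $\bar\alpha$ per marked chord and $\alpha$ per other chord. The points lying outside all marked chords are paired among themselves. Each gap between them holds a sequence of marked chords, each enclosing an arbitrary configuration. Introduce the formal series $\mathsf m(x)=\sum_km_kx^k$ and $\mathsf n(x)=\sum_ii!\,\alpha^ix^{2i}$, and let $h=x/(1-\bar\alpha x^2\mathsf m)$. The decomposition says that $x\mathsf m=h\,\mathsf n(h)$. Thus
\[
h=x\big(1+\bar\alpha h^2\mathsf n(h)\big),\qquad \bar\alpha x\mathsf m=1/x-1/h .
\]
Lagrange inversion now gives
\[
m_k=\frac{[h^{k+2}]\big(1+\bar\alpha h^2\mathsf n(h)\big)^{k+1}}{\bar\alpha(k+1)}=\sum_{j}\frac{k!\,\bar\alpha^j}{(j+1)!\,(k-j)!}\,[h^{k-2j}]\,\mathsf n(h)^{j+1}.
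\]
Since $M^{*(j+1)}(s)=\sum_i\frac{s^{i+j}}{(i+j)!}[h^i]\,\mathsf n(h)^{j+1}$, this is \eqref{eq:Z}.

We have $m_2=1$, $m_4=2$ and $m_6=5+\alpha^3$. This gives $Z''\ge1$ and the stated expansion. Finally, the log-convex function $\frac1{2p}\E\operatorname{tr}e^{sY}$ equals $1$ at $0$ and has derivative $B_p$. Its limit $Z$ is therefore log-convex. \qed

\subsection{Proof of Lemma~\ref{lem:event}}
\paragraph{Parts (a) and (b).}
With probability tending to one, every row and column of $(\omega_{ab})$ has sum $(1+o(1))\alpha p$, and the matrix $(\omega_{ab}-\alpha)$ has norm $o(p)$. Let $g(a,b)=\phi_a+\phi'_b$ with $\sum_b\phi'_b=0$, and put $V=\sum_a|\phi_a|^2+\sum_b|\phi'_b|^2$. Expanding the squares gives $n\|g\|^2=pV$ and $n\|g\|_\Omega^2=(\alpha+o(1))pV$. The labels within a row or a column are distinct, so
\[
n|\ip yg_\Omega|\le\sqrt p\Big(\sum_a|\phi_a|+\sum_b|\phi'_b|\Big)\le p\sqrt{2V}.
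\]
Hence $|\ip yg_\Omega|\le Cp^{-1/2}\|g\|_\Omega$, which proves (a). Part (b) follows from Gaussian concentration, a union bound, and $\E\|\Xi-I\|_F^2\le2p^2/m$.

\paragraph{Part (c).}
We use the following inequality \citep[Theorem~4.1]{tropp2012}. For fixed symmetric $d\times d$ matrices $A_c$ with $\|\sum_cA_c^2\|_{\rm op}\le v$, we have $\mathbb P(\|\sum_c\xi_cA_c\|_{\rm op}\ge x)\le2de^{-x^2/(2v)}$. For $Y(\xi)$, each $NA_c$ is the adjacency matrix of a partial matching, so we can take $v=1/\alpha$. For a block of $\bY-\bY^\perp$, we can take $v=\sum_c\|A_c\|_F^2=2p\|\Pi y\|_\Omega^2\le C$. A union bound over the $m$ blocks proves (c). The same tail bound gives $\E_\xi e^{C\|Y(\xi)\|_{\rm op}}=p^{o(1)}$.

\paragraph{Part (d).}
Let $h_j$ be independent copies of a $\mathcal C^1$ random function $h$ on $[0,\bar s]$, with values in a Euclidean space. Integrating the derivative gives
\[
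\E\sup_s\Big|\frac1m\sum_jh_j(s)-\E h(s)\Big|\le Cm^{-1/2}\sup_s\big(\E|h(s)|^2+\E|h'(s)|^2\big)^{1/2}.
\]
We apply this conditionally on $\Omega$, with $m\ge p^5$ and $|X_j|\le e^{\bar s\|Y(\xi_j)\|_{\rm op}}|\zeta_j|$. The resulting bounds are:
\begin{itemize}
\item $p^{-3/2+o(1)}$ for $\xi_j\otimes X_j$ and $\xi_j\otimes Y(\xi_j)X_j$, which have mean zero;
\item $p^{-1+o(1)}$ for $\xi_j\otimes X_j\otimes X_j$;
\item $p^{-1/2+o(1)}$ for $(\xi_j\otimes X_j)(\xi_j\otimes X_j)^\top$.
\end{itemize}
By (b), $\|(I-\sR)z\|^2\le\frac2p|\frac1m\sum_j\xi_j\otimes z_j|^2$. The first item and Markov's inequality thus give the bound $p^{-7/4}$. The second item and Lemma~\ref{lem:walks}(ii) give $\|Q(X)-\Gamma_s^\circ\|\le\delta/2$.

By the third item and Lemma~\ref{lem:walks}(i), the empirical second moment matrix of $\xi_j\otimes X_j$ has norm at most $C$. Equivalently, $|\frac1m\sum_jx_j\,\xi_j\otimes X_j|^2\le\frac Cm\sum_jx_j^2$ for all scalars $x_j$. Apply this to each of the $2p$ coordinates of a direction $\Delta$ and sum. Since $N^2/n=1/p$, we obtain $\|DQ(X)\Delta\|\le C\|\Delta\|$. By \eqref{eq:crude}, the bounds on $Q$ and $DQ$ persist when $X$ is replaced by $\sR X$.

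Finally, $\|X(0)\|^2\to2$ and $\frac{\dd}{\dd s}\|X\|^2=2\ip{Q(X)}y_\Omega=2Z'(s)+o(1)$.

\paragraph{Part (e).}
Let $\epsilon=(\epsilon_{ab})$ be a matrix of independent signs. The contraction principle \citep[Theorem~4.12]{ledoux1991} states that applying $1$-Lipschitz maps that fix $0$ to the coordinates at most doubles $\E\sup_A|\sum\epsilon_{ab}A_{ab}|$. Together with symmetrisation, it gives
\[
\E\sup_{\|A\|_*\le1}\Big|\sum_{a,b}(\omega_{ab}-\alpha)|A_{ab}|\Big|\le4\,\E\|\epsilon\|_{\rm op}\le C\sqrt p .
\]
With probability tending to one, this supremum is at most $p^{2/3}/2$. Apply this to $A_{ab}=\ip{\xi'}{g(a,b)}$ and average over $\xi'$, using $\E|A_{ab}|=\sqrt{2/\pi}\,|g(a,b)|$. \qed

\end{document}
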